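# A short proof by coupling of the Sobolev convergence of the log-characteristic polynomial of unitary Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forkel and Sauzedde showed that the logarithm of the characteristic polynomial of stationary unitary Brownian motion converges in distribution to a Gaussian field in $H^s([0,T])\otimes H_0^{-\epsilon}(S^1)$, for $0<s<1/2$ and $\epsilon>s$. We give a short proof which needs neither a central limit theorem nor a tightness argument. Moving the eigenvalues to the roots of unity in the noise term produces an exact copy of the limiting field, and the two fields are close in mean square. When also $\epsilon<1-s$, the same coupling gives the rate of convergence in quadratic Wasserstein distance, up to a logarithmic factor.

## 1 Introduction

Hughes, Keating and O'Connell [1] proved that the logarithm $\log p_n$ of the characteristic polynomial of a Haar unitary matrix converges to a log-correlated Gaussian field on the circle. When the matrix performs a Brownian motion, the real and imaginary parts of the limit become Gaussian free fields on a cylinder. This goes back to Spohn [2] and was considerably refined by Bourgade and Falconet [3]. Forkel and Sauzedde [4] established the convergence in a family of Sobolev spaces, whose exponents are shown to be optimal in [5, Chapter 5].

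The proof in [4] has two substantial inputs. The limit is identified through Spohn's functional central limit theorem. The moment bounds come from a two-time covariance formula, obtained in [3] from the determinantal structure of the eigenvalue process. Compact embeddings of tensor products and Prokhorov's theorem then complete the argument.

The aim of this note is to prove the same theorem without any of these. For each $n$ we build a copy of the limiting field from the noise that drives the matrix, and we estimate the difference in $L^2$. We use only Itô calculus, Weyl's equidistribution criterion, and the textbook description of the characters of $U(n)$.

Several ideas are borrowed. That traces of powers approximately solve Ornstein–Uhlenbeck equations underlies [2], as well as the fixed-time normal approximations of Fulman [6], Döbler and Stolz [7] and Webb [8]. Expanding traces in characters is the method of Diaconis and Shahshahani [9] and Diaconis and Evans [10], and Rains [11] used it for unitary Brownian motion. Meckes and Meckes [12] compare the eigenvalues with the roots of unity. Sharing the noise between two equations, and freezing coefficients at the typical eigenvalue locations, are familiar devices for Dyson Brownian motion; see for instance [13]. The elementary estimate (6) below is essentially the one in [4]. The step we have not found elsewhere is the exact coupling of Lemma 3.1, together with its use in place of both the limit theorem and tightness.

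The last section, which the main proof does not need, extracts a rate of convergence.

### 1.1 Context

Let $U_n$ be a unitary Brownian motion started from Haar measure (see Section 2.1), with eigenangles $0\le\theta_1(t)\le\dots\le\theta_n(t)<2\pi$. Set $p_n(t,\theta)=\det(I-e^{-i\theta}U_n(t))$ and, using principal branches,
$$\log p_n(t,\theta)=\sum_{j=1}^n\log\big(1-e^{i(\theta_j(t)-\theta)}\big).$$

By a complex Brownian motion we mean a process whose real and imaginary parts are independent standard Brownian motions. Given independent complex Brownian motions $W_k$, $k\geq1$, let $A_k$ be independent stationary solutions of
$$dA_k=-kA_k\,dt+dW_k. \tag{1}$$
They satisfy $\mathbb E\big(A_k(t)\overline{A_k(u)}\big)=e^{-k|t-u|}/k$, so that
$$\mathbb E|A_k(t)|^2=\frac1k,\qquad \mathbb E|A_k(t)-A_k(u)|^2=\frac2k\big(1-e^{-k|t-u|}\big)\le 2|t-u|. \tag{2}$$
The limiting field is
$$X(t,\theta)=\sum_{k\ge1}A_k(t)e^{-ik\theta}. \tag{3}$$

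**Theorem 1.1 (Main result).** *Let $s\in(0,\frac12)$, $\epsilon>s$ and $T>0$. For each $n$ there is a field $X_n$ with the law of $X$, defined on a common probability space with $U_n$, such that*
$$\lim_{n\to\infty}\mathbb E\,\|\log p_n-X_n\|_{s,-\epsilon}^2=0,$$
*where $\|\cdot\|_{s,-\epsilon}$ is the norm of $H^s([0,T])\otimes H_0^{-\epsilon}(S^1)$. In particular, $\log p_n$ converges in distribution to $X$ in this space.*

The last assertion is [4, Theorem 1.2]. Both $\Re X$ and $\Im X$ have the free field covariance
$$\frac12\sum_{k\ge1}\frac{e^{-k|t-t'|}}{k}\cos k(\theta-\theta')=\frac12\log\frac{\max(e^{-t},e^{-t'})}{|e^{-t}e^{i\theta}-e^{-t'}e^{i\theta'}|}.$$

**Remark 1.2.** Equation (1) of [4] displays $k^{-1/2}e^{ik\theta}$ where (3) has $e^{-ik\theta}$. This is a misprint. The function $\log p_n$ has only negative frequencies, and for $k\le n$ its $k$-th coefficient has variance $1/k$, which is already the variance of $A_k$. The field (3) is the one identified by Lemma 3.1 of [4], and it has the covariance stated in that paper.

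## 2 Mathematical Preliminaries

We write $k\wedge n=\min(k,n)$. For a random variable $Z$ we put $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$, and for an $n\times n$ matrix $M$ we put $|M|_n^2=\frac1n\operatorname{Tr}(MM^*)$. The constants $c,C>0$ depend only on $s,\epsilon,T$ and may change from line to line.

### 2.1 Unitary Brownian motion

Let $Y_1,\dots,Y_{n^2}$ be an orthonormal basis of the skew-Hermitian matrices for the scalar product $n\operatorname{Tr}(MN^*)$. Let $B=\sum_m b_mY_m$, where the $b_m$ are independent standard real Brownian motions. With the normalisation of [3, 4], $U=U_n$ solves
$$dU=\sqrt2\,U\,dB-U\,dt .$$
Its initial value is Haar distributed and independent of $B$, which makes it stationary. Put $\partial_mf(U)=\frac{d}{dx}f(Ue^{xY_m})|_{x=0}$ and $\Delta=\sum_m\partial_m^2$. Itô's formula reads
$$df(U)=\Delta f(U)\,dt+\sqrt2\sum_m\partial_mf(U)\,db_m .$$
Every complex matrix expands as $M=-n\sum_m\operatorname{Tr}(MY_m)Y_m$, and $\overline{\operatorname{Tr}(NY_m)}=-\operatorname{Tr}(N^*Y_m)$. This gives the covariation rules
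$$\operatorname{Tr}(M\,dB)\operatorname{Tr}(N\,dB)=-\tfrac1n\operatorname{Tr}(MN)\,dt,\qquad \operatorname{Tr}(M\,dB)\,\overline{\operatorname{Tr}(N\,dB)}=\tfrac1n\operatorname{Tr}(MN^*)\,dt. \tag{4}$$

We also recall Weyl's character formula and the Casimir eigenvalues [14, Chapters 11 and 12]. Let $\rho=(n-1,\dots,1,0)$. For $\alpha\in\mathbb Z^n$ and a unitary matrix with eigenvalues $z_1,\dots,z_n$, put
$$\chi_\alpha=\frac{\det(z_i^{\alpha_j})}{\det(z_i^{\rho_j})}.$$
This is antisymmetric in $\alpha$. The functions $\chi_\alpha$ with $\alpha_1>\dots>\alpha_n$ are the irreducible characters of $U(n)$. They are orthonormal for Haar measure, and
$$\Delta\chi_\alpha=-\big(q(\alpha)-q(\rho)\big)\chi_\alpha,\qquad q(\alpha)=\frac1n\sum_{j=1}^n\Big(\alpha_j-\frac{n-1}2\Big)^2. \tag{5}$$

### 2.2 Sobolev spaces and their tensor product

We use the same norms as [4]. On $H^s([0,T])$ this is
$$\|f\|_s^2=\int_0^T|f(t)|^2\,dt+\int_0^T\!\!\int_0^T\frac{|f(t)-f(u)|^2}{|t-u|^{1+2s}}\,du\,dt .$$
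The functions $e^{ik\theta}$, $k\ne0$, form an orthogonal basis of $H_0^{-\epsilon}(S^1)$, with norms $|k|^{-\epsilon}$. Hence $F=\sum_{k\ge1}F_k(t)e^{-ik\theta}$ lies in the Hilbert tensor product exactly when
$$\|F\|_{s,-\epsilon}^2=\sum_{k\ge1}k^{-2\epsilon}\|F_k\|_s^2<\infty .$$

Let $0<s<\frac12$, and let $Z$ be a continuous process with $\mathbb E|Z(t)|^2\le\mu\le4$ and $\mathbb E|Z(t)-Z(u)|^2\le8|t-u|$ on $[0,T]$. Then $\mathbb E|Z(t)-Z(u)|^2\le 8\min(\mu,|t-u|)$, so by Fubini's theorem and scaling,
$$\mathbb E\|Z\|_s^2\le T\mu+16T\int_0^\infty\frac{\min(\mu,h)}{h^{1+2s}}\,dh\le C\mu^{1-2s}. \tag{6}$$

## 3 Proof of the main result Theorem 1.1

The plan is as follows. Up to a small drift, the $k$-th Fourier coefficient of $\log p_n$ solves (1) with noise $-\sqrt2\operatorname{Tr}(U^k\,dB)$. These noises would be independent Brownian motions, for $k<n/2$, if the eigenvalues of $U$ were equally spaced. We therefore make them equally spaced, solve (1) with the resulting noises, and subtract.

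Expanding the logarithm gives, in $L^2(S^1)$ for each $t$,
$$\log p_n(t,\theta)=\sum_{k\ge1}a_k(t)e^{-ik\theta},\qquad a_k(U)=-\frac1k\operatorname{Tr}(U^k).$$
Here and below we abbreviate $f(U(t))$ to $f(t)$. Put $R_k=\Delta a_k+ka_k$. Since $\partial_ma_k=-\operatorname{Tr}(U^kY_m)$, Itô's formula becomes
$$da_k=-ka_k\,dt+R_k\,dt-\sqrt2\operatorname{Tr}(U^k\,dB). \tag{7}$$

If $U$ has distinct eigenangles $0\le\theta_1<\dots<\theta_n<2\pi$, with spectral projections $P_1,\dots,P_n$, define
$$V(U)=\sum_{j=1}^ne^{2\pi ij/n}P_j .$$
On the remaining Haar-null set, take $V=\operatorname{diag}(e^{2\pi ij/n})_{j\le n}$. Then $V$ is a Borel function of $U$, it is unitary, and $\operatorname{Tr}(V^l)=0$ for $0<|l|<n$.

By stationarity we may start $U$ and $B$ at time $-n$ rather than $0$. We do so in order that initial conditions be forgotten by time $0$.

**Lemma 3.1.** *The processes*
$$W_k(t)=-\sqrt2\int_{-n}^t\operatorname{Tr}\big(V(u)^k\,dB(u)\big),\qquad 1\le k<n/2,$$
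*are independent complex Brownian motions.*

*Proof.* They are continuous martingales. For $1\le k,l<n/2$, the rules (4) give
$$dW_k\,dW_l=-\tfrac2n\operatorname{Tr}(V^{k+l})\,dt=0,\qquad dW_k\,d\overline{W_l}=\tfrac2n\operatorname{Tr}(V^{k-l})\,dt=2\delta_{kl}\,dt .$$
So their real and imaginary parts have covariation matrix $I\,dt$, and Lévy's characterisation of Brownian motion [15, Theorem IV.3.6] applies. ∎

Take further complex Brownian motions $W_k$, $k\ge n/2$, and initial values $A_k(-n)$, $k\geq1$, with the stationary laws of (1). Choose all of these independent of each other and of $(U,B)$. Solve (1) from time $-n$, and let $X_n$ be the resulting field (3). By Lemma 3.1, $X_n$ has exactly the law of $X$.

We now estimate $D_k=a_k-A_k$. Lemmas 3.2 and 3.3 below provide the bounds
$$\mathbb E|a_k(t)|^2\le\frac1k,\qquad \mathbb E|a_k(t)-a_k(u)|^2\le2|t-u|,\qquad \mathbb E|R_k(t)|^2\le\frac{k^3}{n^2}, \tag{8}$$
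and show that $\eta_n:=(\mathbb E|U(0)-V(0)|_n^2)^{1/2}$ tends to $0$.

Let $t\ge0$ and $k<n/2$. Subtracting (1) from (7) and solving the linear equation, we get
$$D_k(t)=e^{-k(t+n)}D_k(-n)+\int_{-n}^te^{-k(t-u)}R_k\,du-\sqrt2\int_{-n}^te^{-k(t-u)}\operatorname{Tr}\big((U^k-V^k)\,dB\big).$$
By (2) and (8), the first term has $L^2$ norm at most $2e^{-n}\le1/n$, and the second at most $\sqrt k/n$. Telescoping gives $|U^k-V^k|_n\le k|U-V|_n$. By (4) and Itô's isometry, the third term therefore has second moment at most $2\cdot\frac1{2k}\cdot k^2\eta_n^2=k\eta_n^2$.

For every $k$ we also have the trivial bound $\|D_k(t)\|_{L^2}\le2/\sqrt k$, which is at most $4\sqrt k/n$ when $k\ge n/2$. Setting $r_n=\eta_n+4/n$, we conclude that for all $k\ge1$ and $t\ge0$,
$$\mathbb E|D_k(t)|^2\le\min\Big(\frac4k,\,kr_n^2\Big)\le\frac4k\min(1,kr_n)^2 .$$
Moreover $\mathbb E|D_k(t)-D_k(u)|^2\le8|t-u|$, by (2) and (8).

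Since $\epsilon>s$, the series $\sum_kk^{-1-2(\epsilon-s)}$ converges. Applying (6) to $a_k$ and $A_k$, with $\mu=1/k$, thus shows that $\log p_n$ and $X_n$ almost surely belong to $H^s([0,T])\otimes H_0^{-\epsilon}(S^1)$. Applying it to $D_k$ gives
$$\mathbb E\|\log p_n-X_n\|_{s,-\epsilon}^2\le C\sum_{k\ge1}k^{-1-2(\epsilon-s)}\min(1,kr_n)^{2-4s}. \tag{9}$$
As $r_n\to0$ and $s<\frac12$, the right-hand side tends to $0$ by dominated convergence. This proves Theorem 1.1, once the two lemmas are established.

**Lemma 3.2.** *For all $k,n\ge1$ we have $\mathbb E|a_k(t)|^2=(k\wedge n)/k^2$, and the bounds (8) hold.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb Z^n$. Multiplying each term of the determinant $\det(z_i^{\rho_j})$ by $\sum_iz_i^k$ gives
$$\operatorname{Tr}(U^k)=\sum_{j=1}^n\chi_{\rho+ke_j}(U).$$
For $j>k$, the entries of $\rho+ke_j$ in positions $j$ and $j-k$ coincide, so that term vanishes. The other $k\wedge n$ terms are, up to sign, distinct irreducible characters. By (5) they are orthonormal eigenfunctions of $-\Delta$, with eigenvalues
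$$\lambda_j=k+\frac kn(k+1-2j),\qquad 1\le j\le k\wedge n .$$
Note that
$$|\lambda_j-k|\le \frac{k^2}n,\qquad \sum_j\lambda_j=\frac kn(k\wedge n)\big(n+k-(k\wedge n)\big)=k^2 .$$
Orthonormality gives
$$\mathbb E|a_k(t)|^2=\frac{k\wedge n}{k^2},\qquad \mathbb E|R_k(t)|^2=\frac1{k^2}\sum_j(\lambda_j-k)^2\le\frac{k^3}{n^2}.$$
Finally, if $\Delta\chi=-\lambda\chi$ then $e^{\lambda t}\chi(U(t))$ is a martingale. Using orthonormality once more,
$$\mathbb E|a_k(t)-a_k(u)|^2=\frac2{k^2}\sum_j\big(1-e^{-\lambda_j|t-u|}\big)\le\frac{2|t-u|}{k^2}\sum_j\lambda_j=2|t-u|. \qquad ∎$$

**Lemma 3.3.** *As $n\to\infty$, $\eta_n\to0$.*

*Proof.* Realise all the Haar matrices $U_n(0)$ on one probability space. Lemma 3.2 gives
$$\mathbb E\sum_n\big|\tfrac1n\operatorname{Tr}(U_n(0)^k)\big|^2\le\sum_n \frac{k}{n^2}<\infty .$$
So almost surely every Fourier coefficient of nonzero index of the empirical measure of the eigenangles tends to $0$. By Weyl's criterion, the distribution function of this measure then converges to $x/2\pi$, uniformly on $[0,2\pi]$. Its value at $x=\theta_j$ is $j/n$. Hence
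$$|U(0)-V(0)|_n\le\max_j|\theta_j-2\pi j/n|\to0$$
almost surely, and bounded convergence concludes. ∎

## 4 A rate of convergence

Let $\mathcal W_n$ be the quadratic Wasserstein distance between the laws of $\log p_n$ and $X$, that is, the infimum of $(\mathbb E\|\log p_n-X\|_{s,-\epsilon}^2)^{1/2}$ over all couplings. In view of (9), an upper bound only requires a quantitative form of Lemma 3.3. Estimates of the kind we need are known [12], and their link with the $L^2$ norm of $\log p_n$ is studied by Borda [16]. We include a direct derivation.

**Proposition 4.1.** *Let $s\in(0,\frac12)$, $s<\epsilon<1-s$ and $T>0$. For all $n\ge2$,*
$$c\,n^{-(\epsilon-s)}\le\mathcal W_n\le C\Big(\frac{\sqrt{\log n}}{n}\Big)^{\epsilon-s}.$$

*Proof.* We first bound $\eta_n$, working at time $0$. Put
$$h=\frac{2\pi}n,\qquad d_j=jh-\theta_j,\qquad g(x)=h\,\#\{j:\theta_j\le x\}-x .$$
Almost surely $g$ vanishes at $0$ and $2\pi$, has slope $-1$ between eigenangles, and jumps from $d_j-h$ to $d_j$ at $\theta_j$. The total increment of $g^3/3$ over $[0,2\pi]$ is zero, so
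$$\int_0^{2\pi}g^2\,dx=\sum_j\int_{d_j-h}^{d_j}y^2\,dy=h\sum_j\Big(d_j^2-hd_j+\frac{h^2}3\Big)\ge\frac h4\sum_jd_j^2\ge\frac\pi2\,|U-V|_n^2 .$$
Since $\Im\log(1-e^{i\varphi})=(\varphi-\pi)/2$ for $0<\varphi<2\pi$, away from the eigenangles we have
$$g(x)=\frac2n\big(\Im\log p_n(0,x)-\Im\log p_n(0,0)\big).$$
Haar measure is invariant under $U\mapsto e^{ix}U$, so the law of $\log p_n(0,x)$ does not depend on $x$. Parseval's identity and Lemma 3.2 then give
$$\mathbb E\big(\Im\log p_n(0,x)\big)^2=\frac12\sum_{k\ge1}\frac{k\wedge n}{k^2}\le\frac{\log n+2}2 .$$
Thus $\eta_n^2\le32(\log n+2)/n^2$. Now split the sum in (9) at $k=1/r_n$. Because $s<\epsilon<1-s$, both parts are at most $Cr_n^{2(\epsilon-s)}$. This is the upper bound.

For the lower bound, (2) gives $\mathbb E|A_k(t)-A_k(u)|^2\ge|t-u|$ when $|t-u|\le1/k$. Hence $\mathbb E\|A_k\|_s^2\ge ck^{2s-1}$. On the other hand, for $k\ge n$, Lemma 3.2 and (6) with $\mu=n/k^2$ give
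$$\mathbb E\|a_k\|_s^2\le C(n/k)^{1-2s}k^{2s-1}.$$
Choose $L=L(s,T)\geq 1$ so large that $\mathbb E\|a_k\|_s^2\le\frac14\mathbb E\|A_k\|_s^2$ for all $k\ge Ln$. By the triangle inequality, every coupling then satisfies
$$\mathbb E\|\log p_n-X\|_{s,-\epsilon}^2\ge\frac14\sum_{k\ge Ln}k^{-2\epsilon}\,\mathbb E\|A_k\|_s^2\ge c\,n^{-2(\epsilon-s)}. \qquad ∎$$

## References

[1] C. P. Hughes, J. P. Keating and N. O'Connell, "On the characteristic polynomial of a random unitary matrix," *Communications in Mathematical Physics*, vol. 220, 2001.

[2] H. Spohn, "Dyson's model of interacting Brownian motions at arbitrary coupling strength," *Markov Processes and Related Fields*, vol. 4, 1998.

[3] P. Bourgade and H. Falconet, "Liouville quantum gravity from random matrix dynamics," 2022, arXiv:2206.03029.

[4] J. Forkel and I. Sauzedde, "Convergence of the logarithm of the characteristic polynomial of unitary Brownian motion in Sobolev space," 2022, arXiv:2211.02034. Numbering refers to the 2022 preprint.

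[5] J. Forkel, *Fisher-Hartwig Asymptotics and Log-Correlated Fields in Random Matrix Theory*, thesis, 2023, arXiv:2311.06616.

[6] J. Fulman, "Stein's method, heat kernel, and traces of powers of elements of compact Lie groups," 2010, arXiv:1005.1306.

[7] C. Döbler and M. Stolz, "Stein's method and the multivariate CLT for traces of powers on the classical compact groups," *Electronic Journal of Probability*, vol. 16, 2011.

[8] C. Webb, "Linear statistics of the circular β-ensemble, Stein's method, and circular Dyson Brownian motion," *Electronic Journal of Probability*, vol. 21, 2016.

[9] P. Diaconis and M. Shahshahani, "On the eigenvalues of random matrices," *Journal of Applied Probability*, vol. 31A, 1994.

[10] P. Diaconis and S. N. Evans, "Linear functionals of eigenvalues of random matrices," *Transactions of the American Mathematical Society*, vol. 353, 2001.

[11] E. M. Rains, "Combinatorial properties of Brownian motion on the compact classical groups," *Journal of Theoretical Probability*, vol. 10, 1997.

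[12] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electronic Communications in Probability*, vol. 18, 2013.

[13] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, "Fixed energy universality for generalized Wigner matrices," *Communications on Pure and Applied Mathematics*, vol. 69, 2016.

[14] J. Faraut, *Analysis on Lie Groups: An Introduction*, Cambridge University Press, 2008.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] B. Borda, "Eigenvalues of random matrices from compact classical groups in Wasserstein metric," 2023, arXiv:2311.08343.
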